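\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\wnorm}[1]{\| #1 \|_w}

\title{Chasing Positive Bodies without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In positive body chasing, an online algorithm receives mixed packing-covering polyhedra one at a time, answers each with a nearly feasible point, and pays for its weighted $\ell_1$ movement. Bhattacharya, Buchbinder, Levin and Saranurak (FOCS 2023) proved that if packing constraints may be exceeded by a factor $1+\eps$, then a memoryless algorithm is $O(\eps^{-1}\log(d/\eps))$-competitive, where $d$ bounds the number of variables in a covering constraint. Their proof fits a dual solution, and it revises past dual variables to avoid a dependence on the sizes of the coefficients.

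We give a short, elementary proof of the full theorem. It uses one potential function, which measures how far the offline point sticks out above a scaled copy of the online point, integrated over a range of scales. The analysis consists of a triangle inequality and one derivative.
\end{abstract}

\section{Introduction}

An instance of \emph{positive body chasing} is a sequence of nonempty polyhedra
\[
K_t=\{x\in\R^n_+ \mid C^tx\ge 1,\ P^tx\le 1\},\qquad t=1,\dots,T,
\]
whose constraint matrices $C^t$ and $P^t$ have no negative entries. An online algorithm starts at $x^0=0$. After seeing $K_t$ it must move to a point $x^t$ of the relaxed body
\[
K_t^{1+\eps}=\{x\in\R^n_+ \mid C^tx\ge 1,\ P^tx\le 1+\eps\},
\]
at cost $\wnorm{x^t-x^{t-1}}=\sum_i w_i|x_i^t-x_i^{t-1}|$, where the weights $w\in\R^n_+$ are fixed. The benchmark is the cheapest offline path from the origin through the unrelaxed bodies.

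For arbitrary convex bodies, the setting of Friedman and Linial \cite{FL93}, the competitive ratio is polynomial in the dimension: it is $O(n)$ \cite{AGTG21,Sel20}, and it is $\Omega(\sqrt n)$ in $\ell_1$ \cite{BKLLS20}. Bhattacharya, Buchbinder, Levin and Saranurak \cite{BBLS23} showed that positivity and a little slack make the ratio logarithmic. From this they derived dynamic algorithms with competitive recourse for set cover, load balancing, matching and spanning trees. The purpose of this paper is to give a simpler proof of their main theorem.

\subsection{Our Results}

Let $d\ge1$ bound the number of nonzero entries in each row of each $C^t$. We prove the following form of \cite[Theorem 1.1]{BBLS23}, with explicit constants.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$ and $w\in\R^n_+$, there is a deterministic online algorithm that outputs points $x^t\in K_t^{1+\eps}$ such that, for every path with $y^0=0$ and $y^t\in K_t$,
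\[
\sum_{t=1}^T\wnorm{x^t-x^{t-1}}\ \le\ \frac{12}{\eps}\,\log\left(\frac{144\,d}{\eps^2}\right)\cdot\sum_{t=1}^T\wnorm{y^t-y^{t-1}}.
\]
In particular, the algorithm is $O(\eps^{-1}\log(d/\eps))$-competitive.
\end{theorem}

As in the original theorem, there is no additive term and no dependence on $n$, on the weights, or on the sizes of the coefficients. The algorithm does not need to know $d$. It is also memoryless: $x^t$ is determined by $x^{t-1}$ and the constraints of $K_t$. The proof is self-contained.

\subsection{Connections to Previous Work}

\paragraph{Positive Body Chasing.}
The two update rules that we use are the information projections of \cite{BBLS23}, written as flows and with different constants. What is new here is the analysis.

The analysis in \cite{BBLS23} expresses the offline optimum as a linear program and builds a dual solution from the Lagrange multipliers of the projections. Their Lemmas 3.3--3.5 bound the movement by these multipliers. Scaling the multipliers to make them dual feasible costs the logarithm of the aspect ratio of the covering coefficients. To remove this loss, their Lemmas 3.7--3.9 lower earlier dual variables by a budgeted procedure and verify, by induction, an inequality for every interval of time. This parallels the history of online covering, where the primal-dual method is due to Buchbinder and Naor \cite{BN09} and dual decreases were used by Gupta and Nagarajan \cite{GN14}. Our proof has no linear program or dual variables, and the aspect ratio never appears.

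Later work on submodular objectives \cite{BNW25} and dynamic contention resolution \cite{FKLS26} uses the theorem as a black box. We know of no earlier proof besides the original one.

\paragraph{Entropy Potentials.}
Relative entropy between the offline and online points is a familiar potential. Buchbinder, Gupta, Molinaro and Naor \cite{BGMN19} use it to analyze projection algorithms for set cover, paging and $k$-server, keeping the logarithms bounded by a fixed floor or shift. Closest to our argument is the work of Anand, Ge, Kumar and Panigrahi \cite{AGKP22} on online covering with predictions. Their potential has the form
\[
\sum_{i:\,y_i\ge x_i}w_i\,y_i\log\frac{(1+\eta)y_i}{x_i+\eta y_i},
\]
so that the shift is proportional to the benchmark $y$. A similar term occurs in Bansal and Coester's analysis of metric allocation \cite{BC22}. We take from these works the idea of truncating the entropy relative to the offline point. In \cite{AGKP22} the benchmark is static, there are no packing constraints, and the solution is doubled at the end. Here the benchmark moves, and the truncation may lose only a factor $1+O(\eps)$.

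Finally, writing a divergence as an integral of one-sided $\ell_1$ distances is standard in information theory; see Sason and Verd\'u \cite{SV16}. We truncate by restricting the range of such an integral.

\subsection{Techniques and Overview}

Let $x$ be the online point and $y$ the offline point. The relative entropy $\sum_i w_i\bigl(y_i\log(y_i/x_i)-y_i+x_i\bigr)$ has partial derivatives $w_i(1-y_i/x_i)$ in $x$, which is what the analysis of a multiplicative update calls for. However, it is not Lipschitz in $y$, so an offline move can raise it by too much.

We therefore use a potential in whose gradient the ratio $y_i/x_i$ is clipped to $[\delta,d/\delta]$, with $\delta=\Theta(\eps)$. Its Lipschitz constant in $y$ is $\log(d/\delta^2)$, the logarithmic length of this interval. Clipping from below perturbs the derivative by at most $\delta$ per unit of movement, which the slack in the packing constraints absorbs. Clipping from above could only hurt in a covering step. But such a step moves every variable of the constraint at speed at least $\delta/d$, so a single variable with ratio $d/\delta$ pays for all of them. Since ratios do not change when a variable is rescaled, the sizes of the coefficients play no role.

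Section~\ref{sec:algo} states the algorithm. Section~\ref{sec:framework} defines the potential and derives the theorem from one lemma, which Section~\ref{sec:steps} proves.

\section{Preliminaries}

\textbf{Mathematical Notation.} We write $\log$ for the natural logarithm, $z_+$ for the coordinatewise positive part of a vector $z$, and $\wnorm{z}=\sum_i w_i|z_i|$. Within a round, the algorithm moves continuously in an auxiliary time $s$, and a dot denotes $\mathrm{d}/\mathrm{d}s$. Throughout,
\[
\delta:=\eps/12 .
\]

\textbf{Conventions on Instances.} Each $C^t$ and $P^t$ has finitely many rows. Since $K_t\neq\emptyset$, no row of $C^t$ is zero. In Section~\ref{sec:main} all weights are positive; zero weights follow by taking a limit (Appendix~\ref{sec:zero}).

\section{A Potential for Chasing Positive Bodies}\label{sec:main}

\subsection{The Algorithm}\label{sec:algo}

Round $t$ starts from $x=x^{t-1}$. While $x\notin K_t^{1+\eps}$, take the first violated constraint of $K_t^{1+\eps}$ and perform the corresponding step.

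\begin{itemize}
\item \textbf{Covering step}, for a row $c$ of $C^t$ with $\inner{c}{x}<1$. Let $k\le d$ be the number of nonzero entries of $c$. Until $\inner{c}{x}=1$, follow
\[
w_i\dot x_i=u_i,\qquad\text{where } u_i:=\begin{cases}c_ix_i+\delta/k&\text{if }c_i>0,\\ 0&\text{if }c_i=0.\end{cases}
\]
\item \textbf{Packing step}, for a row $p$ of $P^t$ with $\inner{p}{x}>1+\eps$. Until $\inner{p}{x}=1+\eps/2$, follow
\[
w_i\dot x_i=-u_i,\qquad\text{where } u_i:=p_ix_i .
\]
\end{itemize}

Once $x\in K_t^{1+\eps}$, output $x^t=x$.

Both flows have closed forms. In time $s$, a covering step multiplies $x_i+\delta/(kc_i)$ by $e^{c_is/w_i}$ for each $i$ with $c_i>0$, and a packing step multiplies each $x_i$ by $e^{-p_is/w_i}$. So every step ends in finite time and keeps $x\ge0$.

\subsection{Analysis Framework}\label{sec:framework}

For an online point $x\in\R^n_+$ and an offline point $y\in\R^n_+$, define
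\begin{equation}\label{eq:potential}
\boxed{\ \Phi(x,y):=(1-3\delta)\wnorm{x}+\int_{\delta}^{d/\delta}\wnorm{(y-\lambda x)_+}\,\frac{\mathrm{d}\lambda}{\lambda}.\ }
\end{equation}
Clearly $\Phi\ge0$ and $\Phi(0,0)=0$. Replacing $y$ by $y'$ raises $\wnorm{(y-\lambda x)_+}$ by at most $\wnorm{y'-y}$, so
\begin{equation}\label{eq:offline}
\Phi(x,y')\le\Phi(x,y)+\log(d/\delta^2)\cdot\wnorm{y'-y}.
\end{equation}
The only other fact we need is that the potential pays for the algorithm's movement.

\begin{lemma}[Bounding movement by the drop in $\Phi$]\label{lem:online}
Fix any $y\in K_t$. At every moment of every step in round $t$,
\[
\frac{\mathrm{d}}{\mathrm{d}s}\Phi(x,y)\le-\delta\,\wnorm{\dot x}.
\]
\end{lemma}

We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:online} and $\Phi\ge0$, the path traced in round $t$ has finite length. A packing step on row $p$ lowers $\inner{p}{x}$ by more than $\eps/2$, so its length is at least $\frac{\eps}{2}\min_{i:\,p_i>0}w_i/p_i$. Hence the round contains finitely many packing steps. During a run of consecutive covering steps $x$ only grows, so no row is used twice in the run. Thus the round terminates, and $x^t\in K_t^{1+\eps}$.

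Integrating Lemma~\ref{lem:online} over the round gives
\begin{equation}\label{eq:round}
\delta\,\wnorm{x^t-x^{t-1}}\le\Phi(x^{t-1},y)-\Phi(x^t,y)\qquad\text{for all }y\in K_t .
\end{equation}
Taking $y=y^t$ and applying \eqref{eq:offline},
\[
\delta\,\wnorm{x^t-x^{t-1}}\le\Phi(x^{t-1},y^{t-1})-\Phi(x^t,y^t)+\log(d/\delta^2)\cdot\wnorm{y^t-y^{t-1}}.
\]
When we sum over $t$, the potential terms telescope to $-\Phi(x^T,y^T)\le0$. Dividing by $\delta=\eps/12$ gives the stated bound.
\end{proof}

\subsection{Paying for the Steps}\label{sec:steps}

\begin{proof}[Proof of Lemma~\ref{lem:online}]
Let $r_i:=\min\{d/\delta,\ \max\{\delta,\ y_i/x_i\}\}$ be the clipped ratio, with the conventions $0/0=0$ and $y_i/0=\infty$ for $y_i>0$. Then
\begin{equation}\label{eq:clip}
r_ix_i\le y_i+\delta x_i\quad\text{always},\qquad\text{and}\qquad r_ix_i\ge y_i\quad\text{unless } r_i=d/\delta .
\end{equation}
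Coordinate $i$ contributes $w_i\int_\delta^{d/\delta}(y_i/\lambda-x_i)_+\,\mathrm{d}\lambda$ to the integral in \eqref{eq:potential}. As a function of $x_i\ge0$, this integrand is $1$-Lipschitz, with derivative $-1$ if $\lambda<r_i$ and $0$ if $\lambda>r_i$ (one-sided at $x_i=0$). Differentiating under the integral sign,
\[
\frac{\partial\Phi}{\partial x_i}=w_i(1-3\delta)-w_i(r_i-\delta)=w_i(1-2\delta-r_i),
\]
which is continuous in $x$. Writing $U:=\sum_iu_i=\wnorm{\dot x}$ for the speed, we obtain
\begin{equation}\label{eq:rate}
\dot\Phi=\pm\Bigl((1-2\delta)U-\sum_iu_ir_i\Bigr),
\end{equation}
with the plus sign in a covering step and the minus sign in a packing step.

\textbf{Case 1: a covering step.} We claim that $\sum_iu_ir_i\ge1$. If $r_i=d/\delta$ for some $i$ with $c_i>0$, then that term alone is at least $(\delta/k)(d/\delta)\ge1$. Otherwise \eqref{eq:clip} gives $\sum_iu_ir_i\ge\sum_ic_ix_ir_i\ge\inner{c}{y}\ge1$. Since $U=\inner{c}{x}+\delta\le1+\delta$, equation \eqref{eq:rate} yields
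\[
\dot\Phi+\delta U\le(1-\delta)U-1\le-\delta^2\le0 .
\]

\textbf{Case 2: a packing step.} Now $U=\inner{p}{x}\ge1+\eps/2=1+6\delta$, and \eqref{eq:clip} gives $\sum_iu_ir_i\le\inner{p}{y}+\delta U\le1+\delta U$. Since $\delta\le1/12$, equation \eqref{eq:rate} yields
\[
\dot\Phi+\delta U\le1-(1-4\delta)U\le1-(1-4\delta)(1+6\delta)=-2\delta(1-12\delta)\le0 .\qedhere
\]
\end{proof}

\appendix

\section{Handling Zero Weights}\label{sec:zero}

Suppose that some weights vanish. Inequality \eqref{eq:offline} and the telescoping sum are unaffected, so it is enough to choose $x^t\in K_t^{1+\eps}$ satisfying \eqref{eq:round}.

For $m=1,2,\dots$, run round $t$ from $x^{t-1}$ with the weights $w_i+1/m$, and call the result $z^m\in K_t^{1+\eps}$. Coordinate $i$ grows only in covering steps with $c_i>0$, during which $x_i\le1/c_i$. Hence the sequence $(z^m)$ is bounded. Let $x^t$ be its lexicographically smallest limit point, which lies in the closed set $K_t^{1+\eps}$. For each fixed $y\in K_t$, both sides of \eqref{eq:round} are continuous in the pair $(w,x^t)$, so \eqref{eq:round} passes to the limit.

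\section{Analyzing the Original Projections}

This appendix is not needed for Theorem~\ref{thm:main}. It checks that the same argument applies to the unmodified algorithm of \cite[Section 3.1]{BBLS23}, which receives one constraint per round. In the language of Section~\ref{sec:algo}, that algorithm uses $\eps/(4k)$ in place of $\delta/k$, and it ends a packing step at $\inner{p}{x}=1+\eps$.

Put $\theta=\eps/10$ and $a=\frac1{1+\eps}+\theta$. In \eqref{eq:potential}, replace the coefficient $1-3\delta$ by $a$ and the range of integration by $[\theta,4d/\eps]$, and clip $r_i$ to this range. Then $\dot\Phi=\pm\bigl((a+\theta)U-\sum_iu_ir_i\bigr)$. The two cases of Lemma~\ref{lem:online} become
\begin{align*}
\text{covering:}\qquad&\sum_iu_ir_i\ \ge\ 1\ \ge\ \frac{U}{1+\eps/4}\ \ge\ (a+2\theta)U,\\
\text{packing:}\qquad&\sum_iu_ir_i\ \le\ 1+\theta U\ \le\ \frac{U}{1+\eps}+\theta U\ =\ aU,
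\end{align*}
where the first line uses $\frac1{1+\eps/4}-\frac1{1+\eps}\ge\frac{3\eps}{10}$ for $\eps\le1$. In both cases $\dot\Phi\le-\theta U$. Telescoping as before shows that the algorithm is $\frac{10}{\eps}\log(40d/\eps^2)$-competitive.

\end{document}
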